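# DMC: Beating a Random Cut in Motif Conductance Is as Hard as Motif Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

Motif conductance scores a cluster by the motif instances that it cuts. Algorithms with accuracy guarantees list, count or sample these instances, while the near-linear-time heuristic PSMC+ has no guarantee. Yet a clustering algorithm only outputs a vertex set, so it might never need to find an instance. We ask what accuracy is possible in less time than it takes to find one.

For a motif with $k\ge3$ vertices, there is a sharp threshold at $\rho_k=\frac2k(1-2^{1-k})$. Suppose that each vertex lies in only a small fraction of the instances. A random cut then reaches conductance $\rho_k+\varepsilon$ without reading an edge. We prove that reaching $\rho_k-\varepsilon$, with any constant success probability, is as hard as detecting the motif, even if a cut of conductance zero is promised. This holds for every connected core, which includes cliques, odd cycles and almost all motifs. Our reduction, **D**etecting **M**otifs from **C**lusters (*DMC*), assumes no hardness hypothesis. It preserves the number of vertices, the number of edges and the degeneracy up to polylogarithmic factors.

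**Keywords:** Higher-order Graph Clustering; Motif Conductance; Fine-grained Complexity

## 1 Introduction

Higher-order graph clustering looks for vertex sets that keep copies of a small pattern intact. Its standard objective is motif conductance [4, 19, 22]. The copies are given only implicitly by the graph, and finding them is a major cost of clustering.

Lin, Jia, Wang, Zhao and Li [15] point out that the required output is a cluster, so exact motif counts may be unnecessary. They give two algorithms. PSMC lists all instances and has the stated guarantee $\frac12+\frac12\phi^*_{\mathbb M}$, where $\phi^*_{\mathbb M}$ is the optimum. PSMC+ replaces the counts by local estimates. It is reported to run in near-linear time, but has no guarantee. This raises a natural question: *what is the best guarantee that an algorithm as fast as PSMC+ could have?*

Lower bounds for counting do not answer it. Evaluating the conductance of a set reveals whether an instance exists, but an algorithm may return a good set without evaluating it. A reduction that receives this set cannot even check whether it is good. Moreover, a set that barely beats a random cut may still split most instances.

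We show that such sets nevertheless carry enough information to locate an instance. Our contributions are the following.

**A Sharp Threshold.** On graphs without dominant vertices, conductance $\rho_k+\varepsilon$ takes $O(n)$ time (Theorem 1). Conductance $\rho_k-\varepsilon$ is as hard as motif detection (Theorem 3). For triangles, $\rho_3=\frac12$, which is exactly the additive constant in the PSMC bound.

**A Reduction with Polylogarithmic Overhead.** DMC calls the clustering algorithm polylogarithmically many times, on subgraphs of a polylogarithmic blow-up of the input. It therefore applies to dense, sparse and low-degeneracy graphs alike.

**Consequences and a Converse.** For triangles, achieving $\frac12+\frac12\phi^*_{\mathbb M}$ on all graphs is as hard as triangle detection (Theorem 4). For $k\ge5$, a random cut achieves it with constant probability. Conversely, detection in time $O(n^c)$ finds a cut of conductance zero, when one exists, in time $\tilde O(n^{c+1-c/k})$ (Theorem 5).

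## 2 Preliminaries

### 2.1 Problem Formulation

Let $G(V,E)$ be a simple undirected graph with $n$ vertices, $m$ edges and degeneracy $\delta$. The motif $\mathbb M$ is a fixed connected graph on $[k]=\{1,\dots,k\}$, with $k\ge3$. An *instance* is a subgraph of $G$ isomorphic to $\mathbb M$, and *detection* asks whether one exists. Let $N$ be the number of instances, and let $\mathbb M(u)$ be the number containing $u$. The notation $\tilde O$ hides polylogarithmic factors.

**Definition 1 (motif conductance).** Let $cut_{\mathbb M}(S)$ count the instances that meet both $S$ and $V\setminus S$, and let $vol_{\mathbb M}(S)=\sum_{u\in S}\mathbb M(u)$. Then
$$\phi_{\mathbb M}(S)=\frac{cut_{\mathbb M}(S)}{\min\{vol_{\mathbb M}(S),vol_{\mathbb M}(V\setminus S)\}},\qquad \phi^*_{\mathbb M}=\min_S\phi_{\mathbb M}(S).$$
We set $\phi_{\mathbb M}(S)=\infty$ if the denominator is zero.

**Definition 2 (spread).** $G$ is *$\eta$-spread* if $N\ge1$ and $\mathbb M(u)\le\eta N$ for all $u$.

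**Definition 3 (core).** $\mathbb M$ is a *core* if every homomorphism from $\mathbb M$ to itself is an automorphism.

Cliques, odd cycles and almost all graphs are cores [12]. In [15], instances are induced copies. The two conventions agree for cliques and on every graph that DMC builds, and Theorem 1 holds under both.

**Problem Statement.** In $\mathrm{Cluster}(\theta,\eta)$, the input is an $\eta$-spread graph with $\phi^*_{\mathbb M}=0$. The task is to output a set $S$ with $\phi_{\mathbb M}(S)\le\theta$. A *solver* does so with probability at least a constant $\beta>0$ on every such input. Its time bound $T(n,m,\delta)$ is known and nondecreasing.

The promise makes our lower bound stronger. An algorithm with any guarantee $F(\phi^*_{\mathbb M})$ is a solver with $\theta=F(0)$.

### 2.2 Existing Solutions and Their Limits

**Counting-based clustering.** HSC [4] weights edges by motif counts and returns conductance at most $2\sqrt{\phi^*_{\mathbb M}}$ for $k=3$. Once the instances are listed, hypergraph algorithms give square-root guarantees for every fixed $k$ [5, 16]. Motif cut sparsifiers [13] can avoid listing, at a cost of $\tilde O(n^{\omega\lceil k/3\rceil})$, where $\omega$ is the matrix multiplication exponent. Each of these methods, like PSMC, solves detection along the way.

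**Table 1: Accuracy and running time.**

| Method | Accuracy guarantee | Time |
|---|---|---|
| HSC [4] | $2\sqrt{\phi^*_{\mathbb M}}$ for $k=3$ | motif counts and an eigenvector |
| PSMC, as stated in [15] | $\frac12+\frac12\phi^*_{\mathbb M}$ | $O(k(\delta/2)^{k-2}m)$ |
| PSMC+, as stated in [15] | none | $O(km)$ |
| Random cut (Theorem 1) | $\rho_k+\varepsilon$ on spread graphs | $O(n)$ |
| Any algorithm (Theorem 3) | $\rho_k-\varepsilon$ on spread graphs with $\phi^*_{\mathbb M}=0$ | at least detection time, up to polylogarithmic overhead |

**Discussion.** We use the PSMC bound only as a benchmark, because its proof does not track the volume constraint on the output. For example, take the triangle motif on the disjoint union of $K_3$ and $K_4$. If PSMC first deletes a vertex of $K_3$, it returns conductance $2/3$, although $\phi^*_{\mathbb M}=0$.

**Oblivious clustering.** The other baseline ignores the edges altogether. Its analysis is elementary.

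**Theorem 1.** *Put each vertex into $S$ independently with probability $1/2$.*

*(a) If $G$ is $\eta$-spread and $0<\varepsilon\le1$, then $\phi_{\mathbb M}(S)\le\rho_k+\varepsilon$ with probability at least $1-3e^{-\varepsilon^2/(2k\eta)}$.*

*(b) If $N\ge1$ and $k\ge5$, then $\phi_{\mathbb M}(S)\le\frac12$ with probability at least $4^{-k}$. For $k\ge8$, the probability is at least $\frac12$.*

*Proof.* Let $a_u=\mathbb M(u)/N$, so that $a_u\le1$ and $\sum_ua_u=k$.

(a) The quantities $cut_{\mathbb M}(S)/N$ and $vol_{\mathbb M}(S)/N$ have means $k\rho_k/2$ and $k/2$. Moving $u$ changes each by at most $a_u$, and $\sum_ua_u^2\le k\eta$. By McDiarmid's inequality, with the stated probability,
$$\phi_{\mathbb M}(S)\le\frac{k\rho_k/2+\varepsilon/2}{k/2-\varepsilon/2}\le\rho_k+\varepsilon .$$

(b) Let $Z=\sum_{u\in S}a_u-\sum_{u\notin S}a_u$. Since $cut_{\mathbb M}(S)\le N$, we have $\phi_{\mathbb M}(S)\le2/(k-|Z|)$. So $|Z|\le k-4$ suffices. For $k\ge8$, apply Chebyshev's inequality with $\mathbb EZ^2\le k$.

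For $k\ge5$, greedily pack the vertices into at most $2k$ groups, each of total weight at most $1$. The contributions of the groups to $Z$ are independent and symmetric, and lie in $[-1,1]$. Given their absolute values, some choice of signs keeps every partial sum in $[-1,1]$. Hence $|Z|\le1$ with probability at least $2^{-2k}$. ∎

## 3 DMC: The Proposed Reduction

Throughout this section, $\mathbb M$ is a connected core, $0<\varepsilon\le\rho_k$, and $\mathcal A$ is a solver for $\mathrm{Cluster}(\rho_k-\varepsilon,\eta)$. Fix the constants
$$\gamma=\frac{\varepsilon}{50k},\qquad t=\lceil\max\{\gamma^{-2},\eta^{-1}\}\rceil,\qquad L=t^{\mathrm{diam}(\mathbb M)-1},\qquad B=2^{L+1}t .$$

DMC has three stages. Stage 1 leaves a single hidden instance. Stage 2 uses $\mathcal A$ to pass short messages between the vertices of that instance, until one of them can name all the others. Stage 3 checks one candidate instance per vertex.

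### 3.1 Isolating One Instance

A graph is *$\mathbb M$-partite* if its vertices are divided into parts $V_1,\dots,V_k$, with edges between $V_i$ and $V_j$ only when $ij\in E(\mathbb M)$. In such a graph, mapping each vertex of an instance to its part gives an endomorphism of $\mathbb M$, and hence an automorphism. So the instances are exactly the tuples $(v_1,\dots,v_k)\in V_1\times\dots\times V_k$ in which $v_iv_j$ is an edge for every $ij\in E(\mathbb M)$. This is our only use of the core property.

The next lemma combines color coding [3] and isolation [20] in the standard way.

**Lemma 1.** *In time $\tilde O(n+m)$ we can sample an $\mathbb M$-partite subgraph $H$ of $G$ such that, if $G$ has an instance, then $H$ has exactly one with probability $\Omega(\log^{-k}n)$.*

*Proof.* Assign each vertex a random part and delete the edges that are not allowed. A given instance survives with probability at least $k^{-k}$.

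Next, for $i=1,\dots,k$ in turn, choose $j$ uniformly from $\{1,\dots,\lceil\log_2n\rceil+1\}$ and keep each vertex of $V_i$ with probability $2^{-j}$. Suppose that $b\ge1$ vertices of $V_i$ lie in instances before this step. With probability $\Omega(1/\log n)$, we have $2b\le2^j<4b$. In that case exactly one of them is kept with probability $b2^{-j}(1-2^{-j})^{b-1}\ge1/8$. If this happens in every step, exactly one instance remains. ∎

### 3.2 Passing a Message Through a Cluster

Let $H$ be $\mathbb M$-partite, and let $r\in[k]$ be a *root*. Put $X=\mathbb F_2^\ell$ and $\chi_\sigma(x)=(-1)^{\langle\sigma,x\rangle}$. Suppose that every $u\in V_r$ holds a *message* $s(u)\in X\setminus\{0\}$.

Take a breadth-first spanning tree of $\mathbb M$ rooted at $r$. Let $h$ be its height and $h_i$ the depth of $i$. For $i\ne r$, put $L_i=t^{h-h_i}\le L$. Define the label sets
$$\Omega_r=[t]\times\{+1,-1\},\qquad \Omega_i=[t]\times X^{L_i}\quad(i\ne r).$$
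The first component of a label is its *index*. The second component of a root label is its *side*.

**Definition 4 (message graph).** The graph $\Gamma(H,r,s)$ has a vertex $(v,\lambda)$ for each $i\in[k]$, $v\in V_i$ and $\lambda\in\Omega_i$. Each edge $uv$ of $H$, with $u\in V_j$ and $v\in V_i$, gives the following edges.

1. If $j=r$ is the parent of $i$, join $(u,(b,a))$ to $(v,(b',\mathbf x))$ when $\chi_{s(u)}(x)=a$ for every entry $x$ of $\mathbf x$.
2. If $j\ne r$ is the parent of $i$, join $(u,(b,\mathbf y))$ to $(v,(b',\mathbf x))$ when $\mathbf x=\mathbf y^{(b')}$. Here $\mathbf y^{(1)},\dots,\mathbf y^{(t)}$ are the consecutive blocks of $\mathbf y$ of length $L_i$.
3. If $ij$ is not a tree edge, join every copy of $u$ to every copy of $v$.

For the rest of this subsection, assume that $H$ has exactly one instance $(v_1^*,\dots,v_k^*)$. Write $s^*=s(v_r^*)$ and $X_a=\{x:\chi_{s^*}(x)=a\}$.

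**Lemma 2.** *$\Gamma(H,r,s)$ is $\eta$-spread and has $\phi^*_{\mathbb M}=0$. In a uniformly random instance with side $a$, the label of each $i\ne r$ is uniform on $[t]\times X_a^{L_i}$.*

*Proof.* The graph $\Gamma$ is $\mathbb M$-partite, and each of its instances projects to the instance of $H$. So its instances are the labelings of $v_1^*,\dots,v_k^*$ that obey rules 1 and 2.

Choose the labels from the root downward. A child $i$ of the root has $t(|X|/2)^{L_i}$ choices, and a deeper vertex has $t$ choices. These numbers do not depend on earlier choices, so uniform choices give a uniform instance. The claim about labels follows by induction on depth.

Every index is uniform on $[t]$, so each vertex lies in at most $N/t\le\eta N$ instances. Any one label of an instance determines its side. Thus instances of opposite sides are vertex-disjoint, and the vertices of the instances with side $+1$ form a set of conductance zero. ∎

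Now fix a vertex set $S$ of $\Gamma$, and draw a uniform instance. Let $f_i\in\{0,1\}$ indicate that its $i$th vertex lies in $S$. Write $\mathbb E_a$ for expectation given side $a$, and put
$$p_i^a=\mathbb E_af_i,\qquad p_i=\mathbb Ef_i,\qquad w=\sum_ip_i=\frac{vol_{\mathbb M}(S)}N .$$
Call $S$ *blind* if $|p_i^{+1}-p_i^{-1}|<\gamma$ for all $i\ne r$. No condition is placed on the root. The complement of a blind set is also blind.

**Lemma 3 (blind sets do not beat a random cut).** *Let $S$ be blind with $0<w\le k/2$, and put*
$$\Psi=\frac{1-\prod_ip_i-\prod_i(1-p_i)}{w}.$$
*Then $\phi_{\mathbb M}(S)\ge2/3$ or $\phi_{\mathbb M}(S)>\Psi-\varepsilon$. Moreover, $\Psi\ge\rho_k$.*

*Proof.* The only fact we use about the root label is that each side has probability at least $1/3$. Let $Y=\sum_if_i$, so that $\phi_{\mathbb M}(S)=\Pr[0<Y<k]/w$.

*Near-independence.* Order $[k]$ so that parents precede children. Fix $a$ and $i\ne r$, and consider the conditional mean of $f_i$ given all earlier labels. If the parent of $i$ is the root, this mean is $p_i^a$. Otherwise it is $\frac1t\sum_{b=1}^tf_i(b,\mathbf y^{(b)})$, where $\mathbf y$ is the parent's tuple and $f_i$ is viewed as a function of the label.

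Given $a$, the blocks $\mathbf y^{(b)}$ are independent and uniform on $X_a^{L_i}$. So this average has mean $p_i^a$ and variance at most $p_i^a/t\le\gamma^2p_i^a$. By Cauchy–Schwarz, every $\{0,1\}$-valued function $g$ of the earlier labels satisfies
$$\big|\mathbb E_a[f_ig]-p_i^a\,\mathbb E_ag\big|\le\gamma\sqrt{p_i^a\,\mathbb E_ag}.\tag{1}$$

*Case $w\le1/12$.* Let $w_a=\sum_ip_i^a$, so that $w_a\le3w\le1/4$. Applying (1) to each pair gives
$$\mathbb E_a[Y(Y-1)]\le w_a^2+\gamma\Big(\sum_i\sqrt{p_i^a}\Big)^2\le(w_a+k\gamma)w_a\le w_a/3 .$$
Since $\mathbf 1[Y=1]\ge Y-Y(Y-1)$, averaging over $a$ gives $\Pr[Y=1]\ge2w/3$. Hence $\phi_{\mathbb M}(S)\ge2/3$.

*Case $w>1/12$.* Apply (1) to the vertices in reverse order. Then use $|p_i^a-p_i|<\gamma$ for $i\ne r$. This gives
$$\mathbb E_a\prod_if_i\le\prod_ip_i^a+k\gamma\le p_r^a\prod_{i\ne r}p_i+2k\gamma .$$
Averaging over $a$ yields $\Pr[Y=k]\le\prod_ip_i+2k\gamma$. The same argument for the complement yields $\Pr[Y=0]\le\prod_i(1-p_i)+2k\gamma$. Therefore
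$$\phi_{\mathbb M}(S)\ge\Psi-4k\gamma/w\ge\Psi-48k\gamma>\Psi-\varepsilon .$$

*The bound on $\Psi$.* Let $\mu=w/k\le1/2$. By the AM–GM inequality, the numerator of $\Psi$ is at least $1-\mu^k-(1-\mu)^k$. This function is concave and vanishes at $0$. On $[0,1/2]$ it is therefore at least $2\mu(1-2^{1-k})=w\rho_k$. ∎

**Lemma 4 (decoding).** *From $S$, we can compute for every vertex $v$ of $H$ outside $V_r$ a list $\mathcal L(v)$ of at most $B$ messages, in time $|X|^{O(1)}$ per vertex. If $\phi_{\mathbb M}(S)\le\rho_k-\varepsilon$, then $s^*\in\mathcal L(v_i^*)$ for some $i\ne r$.*

*Proof.* For $v\in V_i$, let $F_v:\Omega_i\to\{0,1\}$ indicate the copies of $v$ that lie in $S$. For $\sigma\ne0$, define
$$D_\sigma(b,\mathbf x)=\prod_{l=1}^{L_i}(1+\chi_\sigma(x_l))-\prod_{l=1}^{L_i}(1-\chi_\sigma(x_l))=2\sum_{\substack{I\subseteq[L_i]\\|I|\text{ odd}}}\ \prod_{l\in I}\chi_\sigma(x_l).$$
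With inner products taken under the uniform distribution on $\Omega_i$, set
$$\mathcal L(v)=\{\sigma\ne0:|\langle F_v,D_\sigma\rangle|\ge\gamma\}.$$
We compute this list by exhaustive search.

Distinct pairs $(\sigma,I)$ give distinct characters of $X^{L_i}$. So the functions $D_\sigma$ are orthogonal, with $\|D_\sigma\|^2=2^{L_i+1}$. Since $\|F_v\|\le1$, Bessel's inequality gives $|\mathcal L(v)|\le2^{L_i+1}/\gamma^2\le B$.

Suppose that $\phi_{\mathbb M}(S)\le\rho_k-\varepsilon$. Apply Lemma 3 to whichever of $S$ and its complement has smaller volume. As $\rho_k\le1/2$, it shows that $S$ is not blind. By Lemma 2, $\langle F_{v_i^*},D_{s^*}\rangle=p_i^{+1}-p_i^{-1}$, and the claim follows. ∎

**Implications of Lemmas 2–4.** One call to $\mathcal A$ delivers a message from $v_r^*$ to another hidden vertex, with probability at least $\beta$ and up to a list of constant size. We cannot choose the recipient. The message must therefore be useful to every possible recipient.

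### 3.3 Recovering the Hidden Instance

Let $d=\lceil\log_2n\rceil$, and give the vertices distinct $d$-bit names. Let $P_v$ be the polynomial whose coefficients are the bits of $v$. It has degree at most $d$ and can be evaluated in any field of characteristic two.

**Theorem 2 (Guruswami and Sudan [10]).** *Suppose we are given at most $R$ distinct points of $\mathbb F_q^2$, which may share first coordinates, and a number $A>\sqrt{dR}$. All polynomials of degree at most $d$ through at least $A$ of the points can be listed in time polynomial in $R$, $d$ and $q$.*

Put $\alpha=\beta/(2k)$. Let $q$ be the least power of two above $dB/\alpha^2$, and let $q'$ be the least power of two above $dBq/\alpha^2$. Thus $q=O(\log n)$ and $q'=O(\log^2n)$.

DMC maintains sets $K(i)\subseteq[k]$ with $i\in K(i)$, and a *table* $\tau_{ij}:V_i\to V_j$ for each $j\in K(i)$. The table is *correct* if $\tau_{ij}(v_i^*)=v_j^*$, whatever its other entries are. Compositions of correct tables are correct. We therefore keep the sets *closed*, meaning that $j\in K(i)$ implies $K(j)\subseteq K(i)$.

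**Lemma 5 (progress).** *Suppose that $H$ has exactly one instance, the sets $K(i)$ are closed, and none equals $[k]$. With $qq'$ calls to $\mathcal A$ and $\tilde O(n+m)$ further time, we can output a pair $(i,j)$ with $j\notin K(i)$ and a table $\tau_{ij}$. The table is correct with probability at least $\log^{-O(1)}n$.*

*Proof.* *Choice of root.* Consider the pairs $(r,z)$ in which $|K(r)|$ is maximum and $z\notin K(r)$. Choose one at minimum distance in $\mathbb M$. Fix a shortest path from $r$ to $z$, and let $W$ be its vertex set without $z$. We claim that
$$i\ne r\ \text{ and }\ r\in K(i)\quad\Longrightarrow\quad z\notin K(i)\ \text{ and }\ i\notin W.\tag{2}$$
Indeed, closure and maximality give $K(i)=K(r)$, so $z\notin K(i)$. If $i$ were in $W$, then $(i,z)$ would be a closer pair.

*The calls.* For $\xi\in\mathbb F_q$, form $H_\xi$ by replacing each vertex $v$ in a part indexed by $W$ with tagged copies $(v,y)$, one for each $y\in\mathbb F_q$. The copies inherit the edges of $H$, with two restrictions:

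- Over a path edge inside $W$, the two tags must be equal.
- Over the last path edge, $(v,y)$ may be joined to $u\in V_z$ only if $y=P_u(\xi)$.

Then $H_\xi$ has exactly one instance, and all its tags equal $P_{v_z^*}(\xi)$. For $\xi'\in\mathbb F_{q'}$, give each vertex $(v,y)$ of the root part the message
$$s_{\xi'}(v,y)=\big(1,\ y,\ P_v(\xi')\big).$$
We read this as a nonzero bit string, so $|X|=2qq'$. The message of the hidden root is
$$s^*=\big(1,\ P_{v_z^*}(\xi),\ P_{v_r^*}(\xi')\big).$$
Run $\mathcal A$ on $\Gamma(H_\xi,r,s_{\xi'})$ for every pair $(\xi,\xi')$, and compute the lists of Lemma 4.

Call a pair *good for $i$* if its message $s^*$ is in the list of the $i$th vertex of the instance of $H_\xi$. By Lemmas 2 and 4, each pair is good for some $i\ne r$ with probability at least $\beta$. So, with probability at least $\beta/2$, at least a $\beta/2$ fraction of the pairs are good for some index. In that event, at least an $\alpha$ fraction are good for a single $i\ne r$. Guess this $i$ uniformly.

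*Case $r\notin K(i)$.* Some $\xi$ forms a good pair with at least $\alpha q'$ values of $\xi'$. Guess it uniformly. For each $v\in V_i$, collect all points $(\xi',y')$ such that, in call $(\xi,\xi')$, the list of $v$ or of one of its tagged copies contains a message with third component $y'$.

There are at most $Bqq'$ such points. For $v=v_i^*$, at least $\alpha q'>\sqrt{dBqq'}$ of them lie on $P_{v_r^*}$. Run Theorem 2 for every $v$, and let $\tau_{ir}(v)$ be a random vertex of $V_r$ whose polynomial is listed. If there is none, use an arbitrary value.

*Case $r\in K(i)$.* By (2), $z\notin K(i)$ and the vertices of $V_i$ have no tags. Some $\xi'$ forms a good pair with at least $\alpha q$ values of $\xi$. Guess it uniformly. For each $v\in V_i$, collect all points $(\xi,y)$ such that, in call $(\xi,\xi')$, the list of $v$ contains a message with second component $y$.

There are at most $Bq$ such points. For $v=v_i^*$, at least $\alpha q>\sqrt{dBq}$ of them lie on $P_{v_z^*}$. Define $\tau_{iz}$ by decoding as in the first case.

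Each decoding takes polylogarithmic time, so it lists polylogarithmically many polynomials. Only the choice made at $v_i^*$ affects correctness. Thus all three guesses are right with probability at least $\log^{-O(1)}n$. ∎

### 3.4 The DMC Algorithm

**Algorithm 1: Detecting Motifs from Clusters (one trial)**

1. Sample $H$ by Lemma 1, and stop if a part is empty.
2. For every $i$, set $K(i)=\{i\}$ and let $\tau_{ii}$ be the identity.
3. While no $K(i)$ equals $[k]$, add a table by the procedure of Lemma 5, and restore closure by composing tables.
4. Take $i$ with $K(i)=[k]$. For each $v\in V_i$, test whether $(\tau_{i1}(v),\dots,\tau_{ik}(v))$ is an instance, and return it if so.

**Theorem 3.** *Let $\mathbb M$ be a connected core with $k\ge3$ vertices, and fix $0\le\theta<\rho_k$ and $\eta,\beta>0$. Suppose that $\mathrm{Cluster}(\theta,\eta)$ can be solved with probability $\beta$ in time $T(n,m,\delta)$. Then, in any graph, an instance of $\mathbb M$ can be found with high probability, if one exists, in time*
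$$\Lambda\cdot\big(T(\Lambda n,\Lambda m,\Lambda\delta)+n+m\big),\qquad\Lambda=\log^{O(1)}n .$$

*Proof.* Put $\varepsilon=\rho_k-\theta$. Each iteration of Line 3 adds a pair, so there are at most $k^2$ iterations. If $G$ has an instance, Lemmas 1 and 5 show that, with probability at least $\log^{-O(1)}n$, the graph $H$ has exactly one instance and all tables are correct. Line 4 then finds it at $v=v_i^*$. Polylogarithmically many independent trials succeed with high probability.

In each graph given to $\mathcal A$, a vertex of $G$ has at most $C=qt(2qq')^L=\log^{O(1)}n$ copies. Copies are adjacent only if their originals are. So this graph has at most $Cn$ vertices and $C^2m$ edges. Ordering the copies by a degeneracy order of $G$ shows that its degeneracy is at most $C\delta$.

If isolation fails, the calls may violate the promise of $\mathcal A$. We stop any call that exceeds its time bound and treat its output as the empty set. Since Line 4 verifies its answer, no false instance is ever returned. ∎

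For cliques, $L=1$ and $B=4t$. Then $\Lambda$ is polynomial in $\log n$, $1/\varepsilon$, $1/\eta$ and $1/\beta$. So even an advantage of $n^{-o(1)}$ over the random cut, obtained with probability $n^{-o(1)}$, gives clique detection with $\Lambda=n^{o(1)}$.

## 4 Consequences for Motif Clustering

### 4.1 Guarantees in Near-Linear Time

By Theorem 3, a solver below $\rho_k$ with time $\tilde O(n+m\delta^c)$ gives detection in the same time. In particular, a near-linear-time algorithm with such a guarantee would detect $\mathbb M$ in near-linear time. We know of no such detection algorithm, even for triangles.

For triangles, the benchmark $\frac12+\frac12\phi^*_{\mathbb M}$ lies exactly at the threshold. It becomes hard once dominant vertices are allowed.

**Theorem 4.** *For the triangle motif, the conclusion of Theorem 3 also holds for solvers of $\mathrm{Cluster}(1/2,1)$. Hence it holds for every algorithm that guarantees $\frac12+\frac12\phi^*_{\mathbb M}$ on all graphs with constant probability.*

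*Proof.* Take $\varepsilon=1/72$, and replace $\Omega_r$ by three labels with sides $+1,+1,-1$. The message graph still has $\phi^*_{\mathbb M}=0$, and the non-root labels have the same distribution given the side. Each side has probability at least $1/3$, so Lemma 3 applies.

Now $p_r\in\{0,\frac13,\frac23,1\}$. With $\mu=w/3\le\frac12$, expanding the numerator of $\Psi$ gives
$$\Psi=1-\mu+\frac{\sum_i(p_i-\mu)^2}{6\mu}\ge1-\mu+\frac{(p_r-\mu)^2}{2}.$$
Here we used $\sum_i(p_i-\mu)^2\ge\frac32(p_r-\mu)^2$, which holds because the three deviations sum to zero. Put $x=\frac12-\mu\ge0$. Then $|p_r-\mu|\ge\frac16-x$, so
$$\Psi\ge\tfrac12+x+\tfrac12\max\{\tfrac16-x,0\}^2\ge\tfrac12+\tfrac1{72}.$$
Thus every blind set has conductance above $1/2$, and Lemma 4 holds whenever $\phi_{\mathbb M}(S)\le1/2$. The rest of the reduction is unchanged. ∎

The benchmark thus requires detection for triangles. For $k\ge5$, Theorem 1(b) meets it with constant probability without reading an edge.

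### 4.2 A Converse

The following argument uses the blocking idea of [21].

**Theorem 5.** *Let $\mathbb M$ be a connected core that can be detected with bounded error in time $O(n^c)$, where $c\ge2$. Then $\mathrm{Cluster}(0,1)$ can be solved with high probability in time $\tilde O(n^{c+1-c/k})$.*

*Proof.* Maintain a partition of $V$ into classes, starting from singletons. Separately, split $V$ into $\lceil n^{1/k}\rceil$ nearly equal groups. For each of the $O(n)$ $k$-tuples of groups, let $U$ be their union. While $G[U]$ has an instance that meets more than one class, find such an instance and merge its classes. There are fewer than $n$ merges, so there are $O(n)$ searches in total.

To perform a search, assign the vertices of $U$ to $k$ random parts and keep the $\mathbb M$-partite subgraph. Choose a random edge $ij$ of $\mathbb M$. Delete the edges between parts $i$ and $j$ whose ends lie in the same class. Every remaining instance meets more than one class. Conversely, since $\mathbb M$ is connected, an instance meeting several classes has an edge between two of them, and so it survives with constant probability.

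If an instance remains, repeatedly halving the parts finds it with $O(\log n)$ detection calls. After repetition to reduce errors, a search takes time $\tilde O(|U|^c)=\tilde O(n^{c-c/k})$.

At the end, the classes are the connected components of the hypergraph of instances. Since $\phi^*_{\mathbb M}=0$, at least two classes contain an instance. Any one of them has conductance zero. ∎

Let $c_{\rm det}$ and $c_{\rm clu}$ be the infima of the exponents $c\ge2$ for which detection and $\mathrm{Cluster}(\theta,\eta)$, respectively, have randomized $O(n^c)$-time algorithms. For every $0\le\theta<\rho_k$ and $\eta>0$, Theorems 3 and 5 give
$$c_{\rm det}\le c_{\rm clu}\le c_{\rm det}+1-c_{\rm det}/k .$$
For $\theta>\rho_k$ and small enough $\eta$, time $O(n)$ suffices.

## 5 Related Work

**Higher-order Graph Clustering.** The closest work is [15], whose two algorithms suggest our question, and [13], which preserves motif cuts without listing instances. Dell, Lapinskas and Meeks [6] reduce approximate counting and sampling to colorful detection, which is the opposite direction to Theorem 3. Hardness results for conductance, such as [17], concern polynomial time and say nothing when the optimum is zero. We know of no earlier time lower bound for beating a random cut in motif conductance.

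**Hardness of Approximation.** Theorem 3 is a fine-grained counterpart of approximation resistance [11]. Recovering a witness from a weakly correlated string by list decoding is due to Goldreich and Levin [9] and Kumar and Sivakumar [14]; see also [7, 18]. Codes also underlie hardness of approximation within polynomial time [1]. The new elements here are the message graph, in which any advantage in conductance forces such a correlation, and the progress argument, which works whichever vertex receives the message. Several hypotheses about clique problems were refuted in 2026 [2, 8]. Our theorems are reductions and depend on none of them.

## 6 Conclusion

For connected cores on spread graphs, the random cut gives the best worst-case guarantee available without paying for motif detection. This remains true when a perfect clustering exists and the algorithm may fail most of the time.

Three questions remain open. Our proof does not cover motifs that are not cores, such as the four-cycle. Few vertices of our hard graphs lie in an instance, so graphs with uniform motif degrees may be easier. Finally, a gap of less than one remains between our lower and upper bounds on the clustering exponent.
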